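# Determining the Approximation Threshold of Weighted Low-Rank Approximation with $\epsilon$-Perturbed Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank approximation is one of the few non-convex problems with an efficient global solution, but it becomes NP-hard once the entries carry different weights. If the weights differ by a factor of at most $\kappa$, ignoring them and truncating the singular value decomposition (SVD) loses at most a factor $\kappa$ in squared error. In this work, we show that this baseline is optimal: for every fixed $\kappa>1$ and $\eta>0$, achieving the factor $(1-\eta)\kappa$ is NP-hard. We also show that the rank-one problem is NP-hard for every $\kappa>1$. This answers a question of Gillis and Glineur (2011), who asked for the smallest weight ratio at which hardness appears. Our instances are matrix completion problems whose missing entries receive the weight $\epsilon^2=1/\kappa$, a perturbation recently proposed by Ma to make completion easier. We combine it with a tensor lifting and a multi-scale spectral argument. Under the Exponential Time Hypothesis, the same threshold holds when the rank is lowered by only one, and for almost polynomially large $\kappa$.

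## 1 Introduction

The entries of a data matrix are rarely equally reliable. Weighting them accordingly is standard in collaborative filtering, factor analysis, errors-in-variables regression and model compression (Srebro and Jaakkola, 2003; Markovsky et al., 2006; Woodruff and Yasuda, 2024). Given data $B\in\mathbb Q^{n\times n}$, positive weights $W_{ij}$ and a target rank $r$, weighted low-rank approximation is the problem

$$
\min_{\operatorname{rank}(M)\le r}\ f(M):=\sum_{i,j}W_{ij}(B_{ij}-M_{ij})^2\qquad\text{(WLRA)}\tag{1}
$$

**Definition 1.1 (Weight ratio).** The weight ratio of (1) is $\kappa=\max W_{ij}/\min W_{ij}$, the condition number of $f$. A *$\rho$-approximation* is a feasible $M$ whose value $f(M)$ is at most $\rho$ times the optimum.

Let $B_r$ be the rank-$r$ truncated SVD of $B$. By the Eckart–Young theorem, every feasible $M$ satisfies

$$
f(B_r)\le(\max W_{ij})\|B-B_r\|_F^2\le(\max W_{ij})\|B-M\|_F^2\le\kappa f(M).\tag{2}
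$$

Thus $B_r$ is a $\kappa$-approximation, and the problem is easy at $\kappa=1$. Gillis and Glineur (2011) proved NP-hardness for $\kappa$ of order $n^{12}$. In their concluding remarks they asked for the minimum ratio that makes (1) NP-hard, and they raised the question of hardness within constant factors. We show that every $\kappa>1$ is hard, and that no polynomial-time algorithm improves the constant in (2) unless P = NP.

### 1.1 Related Works

| Source | Weight ratio | Result | Assumption |
|---|---|---|---|
| Truncated SVD | any $\kappa$ | factor $\kappa$ is achievable | none |
| Gillis and Glineur (2011) | order $n^{12}$ | $r=1$ is hard to inverse-polynomial accuracy | P ≠ NP |
| Ours, Theorem 4.3 | every fixed $\kappa>1$ | factor $(1-\eta)\kappa$ is hard | P ≠ NP |
| Ours, Proposition 5.1 | every fixed $\kappa>1$ | $r=1$ is hard to inverse-polynomial accuracy | P ≠ NP |
| Ours, Theorem 5.2 | up to $n^{1/(\log\log n)^{O(1)}}$ | factor $(1-\eta)\kappa$ is hard at $r=n-1$ | ETH |

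*Table 1: Guarantees and lower bounds for (1) in terms of the weight ratio.*

#### Hardness and Approximation Guarantees

If zero weights are allowed, (1) contains low-rank matrix completion. The hardness of completion (Peeters, 1996; Hardt et al., 2014; Chawin and Haviv, 2025) then excludes every finite factor. Razenshteyn et al. (2016) exclude some constant factor under a hypothesis on random 4-SAT, and they give parameterized algorithms for weight matrices of low rank. Other algorithms assume a planted model (Li et al., 2016) or relax the rank of the output (Bhaskara et al., 2021; Woodruff and Yasuda, 2024). For sparse least squares, Lin et al. (2026) use a Small-Set Expansion hypothesis to show that the output sparsity must grow almost linearly with the condition number. To our knowledge, the best polynomial-time factor for (1) had not been determined for any $1<\kappa<\infty$.

#### Where the Techniques Come From

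Our starting point is the perturbation of Ma (2026). It fills the missing entries of a completion problem with zeros and gives them weight $\epsilon^2$, producing a sensing problem with condition number $\epsilon^{-2}$. That work bounds the bias of this surrogate and applies tensor lifting to its landscape. We use the surrogate as the target of a reduction, and we lift the instance in order to amplify a gap.

Our reduction starts from Håstad (2001). The sign tables of Section 3.1 follow the graph test of Samorodnitsky and Trevisan (2000), the four-cycle analysis of Håstad and Wigderson (2003), and the direct sum of Chan (2016). Enforcing equalities along expanders is due to Papadimitriou and Yannakakis (1991). Encoding a constraint system as a subspace of matrices appears in Briët et al. (2017). The subspace behind Theorem 5.2 comes from the uniformity test of Chen and Drucker (2010), as analyzed by Natarajan and Zhang (2023). We combine it with birthday repetition (Aaronson et al., 2014) and the biclique counting of Manurangsi (2017). The main new ingredient is Lemma 4.1.

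### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. For a set $S$ of positions, $X_S$ agrees with $X$ on $S$ and is zero elsewhere. All projectors are orthogonal. If $\mathcal K$ is a space of matrices, $\mathcal P_{\mathcal K}$ is the projector onto it. The order $\preceq$ is the positive semidefinite (PSD) order, both for matrices and for operators acting on matrices. We identify matrices on $(\mathbb R^N)^{\otimes l}$ with elements of $(\mathbb R^{N\times N})^{\otimes l}$. The ratio $\kappa$ is always rational.

## 2 The Perturbed Completion Instances

Let $\Omega$ be a set of observed positions, let $B$ vanish outside $\Omega$, and put $\epsilon^2=1/\kappa$. The perturbed completion problem is the following special case of (1):

$$
\min_{\operatorname{rank}(M)\le r}\ f(M)=\|(M-B)_\Omega\|_F^2+\epsilon^2\|M_{\Omega^c}\|_F^2\qquad(\epsilon\text{-MC})\tag{3}
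$$

To see where a factor $\kappa$ can hide, take $B=I_n$, observe only the diagonal, and let $r=n-1$. For every unit vector $v$, the matrix $I-vv^\top$ is a truncated SVD. The choice $v=e_1$ costs $1$, whereas $v=\mathbf 1/\sqrt n$ costs less than $1/\kappa+1/n$. The whole factor lies in choosing, among tied residuals, one that is concentrated on the missing entries. We make this choice NP-hard in three steps:

1. **Surrogate Construction:** We encode in (3) the search for a projector that is concentrated on a given mask.
2. **Local Test:** We turn a system of linear equations into a mask that penalizes inconsistent projectors by a small constant.
3. **Tensor Lifting:** We amplify this penalty until the mask captures either almost all of some projector or almost none of any projector.

All proofs are in Appendix A.

**Definition 2.1 (Test).** A *test* $(\Pi,L,d)$ consists of a projector $\Pi\in\mathbb Q^{m\times m}$, a symmetric set $L\subseteq[m]^2$ without diagonal positions, and an integer $d\in[m]$.

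- It is *$\delta$-complete* if some rank-$d$ projector $H\preceq\Pi$ has $\|H_L\|_F^2\ge(1-\delta)d$.
- It is *$\delta$-sound* if $\|H_L\|_F^2\le\delta d$ whenever $0\preceq H\preceq\Pi$ and $\operatorname{tr}H\le d$.

**Lemma 2.2 (From tests to $\epsilon$-MC).** *Given a test, $\kappa>1$ and $\delta>0$, choose a positive integer $\tau$ with $\tau^2\ge\max\{2\kappa,2/\delta\}$. Consider (3) with $n=2m$, $r=n-d$,*

$$
B=\begin{bmatrix}(1+\tau^2)I&\tau^3\Pi\\ \tau^3\Pi&(1+\tau^4)I\end{bmatrix},
$$

*and $\Omega^c=L$ placed in the upper-left block.*

*(a) If the test is $\delta$-complete, some feasible $M\succeq0$ has $f(M)\le(1+2\kappa\delta)\,d/\kappa$.*

*(b) If the test is $\delta$-sound, every feasible $M$ has $f(M)\ge d/(1+2\kappa\delta)$.*

The two bounds differ by the factor $\kappa/(1+2\kappa\delta)^2$. It therefore suffices to construct hard tests with arbitrarily small $\delta$.

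## 3 A Local Test from Linear Equations

**Theorem 3.1 (Håstad, 2001).** *Let $\mathcal E$ be a list of equations $\chi(v_1)\chi(v_2)\chi(v_3)=b$ over $\{\pm1\}$, each in three distinct variables. For every fixed $\gamma\in(0,1/4)$, it is NP-hard to distinguish the following cases.*

- *YES: some assignment $\chi$ satisfies at least a $1-\gamma$ fraction of $\mathcal E$.*
- *NO: every assignment satisfies at most a $1/2+\gamma$ fraction of $\mathcal E$.*

We list each equation with all six orderings of its variables. Fix an integer $q\ge2$ and define $q^2$ widely separated scales by

$$
a_1=1,\qquad A_s=q^4a_s^2,\qquad a_{s+1}=qA_s\quad(s\in[q^2]),\qquad A:=A_{q^2}.\tag{4}
$$

In Sections 3 and 4, a *constant* depends only on $q$. The error $\gamma$ is chosen last, after all other constants.

### 3.1 From Equations to Sign Tables

Let $\mathcal Q$ be the set of ordered quadruples $Q=(i_1,i_2,i_3,i_4)$ of distinct elements of $[A]$. The $k$-th *side* of $Q$ is $\{i_k,i_{k+1}\}$, where $i_5=i_1$. A *table* is a tuple $C=(e^Q)_{Q\in\mathcal Q}\in\mathcal E^{\mathcal Q}$.

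For distinct $i,j\in[A]$, the *view* of $\{i,j\}$ at $Q$ is:

- the $k$-th variable of $e^Q$, if $\{i,j\}$ is the $k$-th side of $Q$ with $k\le3$;
- a blank symbol, if $\{i,j\}$ is the fourth side of $Q$;
- the whole equation $e^Q$, otherwise.

The *name* $\nu(C,i,j)$ consists of the ordered pair $(i,j)$ and its views at all $Q\in\mathcal Q$. The *sign* $b(C,i,j)$ is the product of the right-hand sides of those $e^Q$ for which $\{i,j\}$ is the fourth side of $Q$.

**Lemma 3.2 (Sign tables).**

*(a) In the YES case, there are vectors $z^C\in\{\pm1\}^A$ and a $\{\pm1\}$-valued function $g$ of names such that all but an $A^4\gamma$ fraction of tables satisfy*

$$
b(C,i,j)\,z^C_iz^C_j=g(\nu(C,i,j))\quad\text{for all }i\ne j.\tag{5}
$$

*(b) In the NO case, for every $Q=(i_1,\dots,i_4)\in\mathcal Q$ and all $[-1,1]$-valued functions $g_1,\dots,g_4$ of names,*

$$
\Big|\mathbb E_C\prod_{k=1}^4b(C,i_k,i_{k+1})\,g_k(\nu(C,i_k,i_{k+1}))\Big|\le9\gamma .
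$$

### 3.2 Placing the Tables at Many Scales

A *block* is a triple $\beta=(C,\pi,s)$, where $C$ is a table, $\pi$ is a permutation of $[A]$, and $s\in[q^2]$. Its *points* are the pairs $(\beta,i)$ with $i\in\{\pi(1),\dots,\pi(A_s)\}$. Let $d_0$ be the number of blocks and $N_0\le Ad_0$ the number of points. Each scale has $d_0/q^2$ blocks.

A *cell* is an ordered pair $p=((\beta,i),(\beta,j))$ of distinct points in one block. It has the name $\nu(p)=\nu(C,i,j)$ and the multiplier $w_p=A_s\,b(C,i,j)$. Define

$$
\mathcal K:=\{F\in\mathbb R^{N_0\times N_0}:\ F\text{ vanishes outside the cells, and }w_pF_p\text{ depends only on }\nu(p)\}.
$$

This space is closed under transposition, because views and signs depend only on the unordered pair $\{i,j\}$.

### 3.3 Testing Consistency with a Mask

**Lemma 3.3 (Local test).** *There are integer constants $h,D_0$ for which the following can be built in polynomial time:*

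- *a matrix $U_0$ with $U_0^\top U_0=I_{N_0}$, entries in $h^{-1}\mathbb Z$, and rows of squared norm at most $1/2$;*
- *a symmetric set $L_0$ of pairs of row indices;*
- *a reflexive, symmetric adjacency relation on points, in which each point is adjacent to at most $D_0$ points.*

*Let $\mathcal N$ be the space of matrices supported on adjacent pairs, and put $\mathcal T(F)=U_0^\top(U_0FU_0^\top)_{L_0}U_0$. Then $\mathcal K\subseteq\mathcal N$, and:*

*(a) $0\preceq\mathcal T\preceq\mathcal P_{\mathcal K}+(1-h^{-4})(\mathcal P_{\mathcal N}-\mathcal P_{\mathcal K})$.*

*(b) In the YES case with $\gamma$ sufficiently small, some rank-$d_0$ projector $H_0$ has $\langle H_0,\mathcal T(H_0)\rangle\ge(1-2q^{-4}h^{-4})d_0$.*

Note that $\langle F,\mathcal T(F)\rangle=\|(U_0FU_0^\top)_{L_0}\|_F^2$. Thus the mask loses at least an $h^{-4}$ fraction of any energy outside $\mathcal K$, while the intended projector loses much less.

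## 4 The Sharp Threshold via Tensor Lifting

We now lift the local test to the constant order $l=qh^4$:

$$
U=U_0^{\otimes l},\qquad\Pi=UU^\top,\qquad d=d_0^{\,l},\qquad L=\{(\mathbf i,\mathbf j):\ \mathbf i\ne\mathbf j,\ (i_k,j_k)\in L_0\text{ for all }k\in[l]\}.\tag{6}
$$

The difficulty is that a projector on the lifted space need not be a tensor product, and it may spend its rank unevenly among the factors. The scales are designed for this. In the NO case, a block of size $A_s$ whose normalized entries have size $\sigma$ behaves like a random sign matrix, with eigenvalues of order $\sigma/\sqrt{A_s}$. A given $\sigma$ can therefore match the unit eigenvalues of a projector at only one scale. The next lemma makes this precise.

Let $\mathcal P^{(k)}$ act as $\mathcal P_{\mathcal K}$ on the $k$-th tensor factor and as $\mathcal P_{\mathcal N}$ on all other factors.

**Lemma 4.1 (Multi-scale soundness).** *In the NO case with $\gamma$ sufficiently small, every matrix $H$ on $(\mathbb R^{N_0})^{\otimes l}$ with $0\preceq H\preceq I$ and $\operatorname{tr}H\le d$ satisfies*

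$$
\|\mathcal P^{(k)}H\|_F^2\le5d/q\qquad\text{for all }k\in[l].
$$

**Theorem 4.2 (Hard tests).** *For every $q\ge2$ there is $\gamma>0$ such that the test (6) is $(6/q)$-complete in the YES case and $(6/q)$-sound in the NO case.*

In particular, maximizing a PSD quadratic form over rank-$d$ projectors is NP-hard within every constant factor. Lai et al. (2024) had ruled out a fully polynomial approximation scheme for quadratic optimization over this set. Combining Theorem 4.2 with Lemma 2.2 gives our main result.

**Theorem 4.3 (Main Result).** *For every fixed $\kappa>1$ and $\eta\in(0,1)$, it is NP-hard to approximate (1) with weights in $\{1/\kappa,1\}$ within the factor $(1-\eta)\kappa$.*

*This holds for instances of the form (3) in which $B$ is PSD and each row has $O_{\kappa,\eta}(1)$ nonzero entries and $O_{\kappa,\eta}(1)$ missing entries. It remains true if $M$ is required to be PSD, and if $r\le n^\theta$ for any fixed $\theta>0$.*

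Together with (2), this shows that the polynomial-time approximation threshold of (1) is exactly $\kappa$ unless P = NP.

## 5 The Two Extreme Ranks

Gillis and Glineur worked in rank one. There it suffices to perturb the completion instance of Peeters (1996), an identity matrix whose missing entries are the edges of a graph.

**Proposition 5.1 (Rank one).** *Take a graph on $[n]$ with clique number $\omega$. In (3), let $B=I_n$ and $r=1$, and let $\Omega^c$ consist of the ordered pairs of adjacent vertices. Then the optimum is*

$$
n-\frac{\kappa\omega}{\kappa+\omega-1}.
$$

*Hence, for every $\kappa>1$, computing the optimum within additive error $\kappa(\kappa-1)/(3(\kappa+n)^2)$ is NP-hard.*

At the other end, $r=n-1$ is the problem underlying element-wise weighted total least squares (Markovsky et al., 2006). We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $v$ clauses has no deterministic $2^{o(v)}$-time algorithm (Impagliazzo et al., 2001).

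**Theorem 5.2 (Corank one and growing ratios).** *Assume ETH. There is an absolute constant $c_0$ such that the following hold for (3) with $r=n-1$ and every fixed $\eta\in(0,1)$.*

*(a) For fixed $\kappa>1$, no algorithm achieves the factor $(1-\eta)\kappa$ in time $n^{\log n/(\log\log n)^{c_0}}$.*

*(b) If $\kappa(n)$ is computable in time $\operatorname{poly}(n)$ and $1<\kappa(n)\le n^{1/(\log\log n)^{c_0}}$ for large $n$, no polynomial-time algorithm achieves the factor $(1-\eta)\kappa(n)$.*

**Limitations.** The reduction in Theorem 4.3 is polynomial for fixed $\kappa$ and $\eta$, but its degree is very large. The rank grows with $n$, and we do not determine the best factor at fixed rank. For growing $\kappa$, we obtain the sharp threshold only under ETH. Finally, our masks and data are worst-case, so the results do not conflict with recovery guarantees under random sampling.

## 6 Conclusion

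Weighted low-rank approximation is NP-hard for every weight ratio above one, and its approximation threshold equals that ratio. In the worst case, no efficient algorithm improves on the factor obtained by discarding the weights. Two weight levels suffice for this, in the form of an $\epsilon$-perturbed completion mask.

## A Proof Details

### A.1 Auxiliary Results

Besides Theorem 3.1, we use three published facts.

**Expanders.** There is an absolute integer $\Delta$ such that, for every $k$, one can build in time $\operatorname{poly}(k)$ a loopless multigraph on $[k]$ of maximum degree at most $\Delta$ with

$$
\sum_{\text{edges }\{p,p'\}}(\xi_p-\xi_{p'})^2\ge2\min_{c\in\mathbb R}\sum_p(\xi_p-c)^2\qquad\text{for all }\xi\in\mathbb R^k.\tag{7}
$$

This is a constant-degree expander family (see, e.g., Dinur, 2007, Section 2), with each edge repeated a constant number of times.

**Motzkin–Straus (1965).** If a graph has adjacency matrix $E$ and clique number $\omega$, the maximum of $p^\top Ep$ over probability vectors $p$ is $1-1/\omega$.

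**Short PCPs (Dinur, 2007).** There are constants $c,\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $v$ clauses to 3-CNF formulas with $N=O(v\log^cv)$ clauses, with the following property. Satisfiable formulas remain satisfiable. For unsatisfiable formulas, no assignment satisfies more than $(1-\gamma_0)N$ of the new clauses.

For a function $\psi$ with $\psi(0)=0$, let $\psi[G]$ be obtained from $G$ by applying $\psi$ to its singular values. Then $\psi[G^\top]=\psi[G]^\top$. The next lemma extends Lemma 3.2(b) from scalars to clipped sparse matrices.

**Lemma A.1 (Four-cycles of sparse matrices).** *For all $a,R,D\ge1$ and $\zeta>0$, the following holds in the NO case once $\gamma$ is small enough in terms of $a,R,D,\zeta$. Let $\mathcal Y$ be a finite set with a reflexive, symmetric adjacency relation in which each element is adjacent to at most $D$ elements. For each name $\nu$, let $G_\nu\in\mathbb R^{\mathcal Y\times\mathcal Y}$ be supported on adjacent pairs, with $\|G_\nu\|_2\le R$. Put $\psi(\sigma)=\min\{\sigma,a\}$. Then, for every $(i_1,\dots,i_4)\in\mathcal Q$,*

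$$
\Big|\mathbb E_C\operatorname{tr}\prod_{k=1}^4b(C,i_k,i_{k+1})\,\psi[G_{\nu(C,i_k,i_{k+1})}]\Big|\le\zeta|\mathcal Y|.
$$

*Proof.* We have $\psi[G]=G\varphi(G^\top G)$ for the continuous function $\varphi(x)=\min\{1,a/\sqrt x\}$, with $\varphi(0)=1$. Put $\theta=\min\{1,\zeta/(8(2a)^3)\}$, and choose a polynomial $\tilde\varphi$ within $\theta/R$ of $\varphi$ on $[0,R^2]$. Then $\tilde G_\nu=G_\nu\tilde\varphi(G_\nu^\top G_\nu)$ is within $\theta$ of $\psi[G_\nu]$ in spectral norm, and both matrices have norm at most $2a$. Replacing all four factors changes the trace by at most $4\theta(2a)^3|\mathcal Y|\le\zeta|\mathcal Y|/2$.

Let $t=2\deg\tilde\varphi+1$. The entry $\tilde G_\nu(y,y')$ vanishes unless $y'$ is within $t$ adjacency steps of $y$. So the new trace is a sum over at most $|\mathcal Y|D^{3t}$ quadruples $(y_1,\dots,y_4)$, from a set that does not depend on $C$. For each quadruple, apply Lemma 3.2(b) to $g_k(\nu)=\tilde G_\nu(y_k,y_{k+1})/(2a)$, where $y_5=y_1$. The expected new trace is then at most $9\gamma(2a)^4D^{3t}|\mathcal Y|$ in absolute value. This is at most $\zeta|\mathcal Y|/2$ for small $\gamma$. ∎

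**Lemma A.2 (A test with $d=1$).** *Given a 3-CNF formula with $N\ge2$ clauses and an integer $k\in[N]$, put $m=(3N)^{6k}$ and $\delta=6\exp(-\gamma_0^2k^2/(49N))$. One can build in time $\operatorname{poly}(m)$ a test $(\Pi,L,1)$ of dimension $m$ with the following property. It is $\delta$-complete if the formula is satisfiable, and $\delta$-sound if no assignment satisfies more than $(1-\gamma_0)N$ clauses.*

*Proof.* **Construction.** A pair $(x,a)\in[N]\times[3]$ selects the $a$-th literal of clause $x$. Two pairs *conflict* if they select complementary literals, or different positions in the same clause. Put $l=6k$ and index the coordinates by $([N]\times[3])^l$. Two indices are *compatible* if no pair in the first conflicts with a pair in the second. Let $L$ consist of the compatible pairs of distinct indices.

Let $J_t$ be the projector onto the constant vectors in $\mathbb R^t$. The projectors $P_1=J_N\otimes J_3$ and $P_0=I_N\otimes(I_3-J_3)$ have orthogonal ranges. For $T\subseteq[l]$, let $\Pi_T$ be the tensor product with $P_1$ at the positions in $T$ and $P_0$ elsewhere. Set $\Pi=\sum_{|T|\ge k}\Pi_T$.

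**Completeness.** Let $a(x)$ select a true literal of clause $x$ under a satisfying assignment. Put $g_0=N^{-1/2}\sum_xe_x\otimes e_{a(x)}$ and $g=g_0^{\otimes l}$. Then $g_0=P_0g_0+P_1g_0$ and $\|P_1g_0\|^2=1/3$. By the Chernoff bound,

$$
\|g-\Pi g\|^2=\mathbb P[\operatorname{Bin}(6k,1/3)<k]\le e^{-k/4}.
$$

All indices in the support of $g$ are compatible, so $\|(gg^\top)_{L^c}\|_F^2=N^{-l}$. For $w=\Pi g/\|\Pi g\|$, we have $\|ww^\top-gg^\top\|_F^2=2\|g-\Pi g\|^2$. Hence $\|(ww^\top)_{L^c}\|_F^2\le2N^{-l}+4e^{-k/4}\le\delta$.

**Soundness.** By convexity, it suffices to treat $H=ww^\top$ with $w$ a unit vector in the range of $\Pi$. Then $\|H_L\|_F^2$ is at most the probability $\rho$ that two independent samples from the distribution $(w_i^2)_i$ are compatible.

Write $w_T=\Pi_Tw$. For $\mathbf x\in[N]^l$, let $w_T(\mathbf x)\in(\mathbb R^3)^{\otimes l}$ be the slice at the clauses $\mathbf x$. For fixed $\mathbf x$, the slices for different $T$ are orthogonal, so $\|w(\mathbf x)\|^2=\sum_{|T|\ge k}\|w_T(\mathbf x)\|^2$. Moreover, $w_T(\mathbf x)$ does not depend on the coordinates of $\mathbf x$ in $T$. The law of $\mathbf x$ is thus a mixture of laws, each uniform on some set of at least $k$ coordinates. Consequently, each sample can be coupled with $k$ independent uniform clauses that all occur in it.

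Put $s=\lceil6N/(\gamma_0k)\rceil\le7N/(\gamma_0k)$. Draw $s$ left samples and $s$ right samples independently. By two applications of Jensen's inequality, all $s^2$ left–right pairs are compatible with probability at least $\rho^{s^2}$.

On this event, each clause occurring on both sides has a unique selected literal, and no two of these literals are complementary. So at most $(1-\gamma_0)N$ clauses occur on both sides, and one side contains at most $(1-\gamma_0/2)N$ distinct clauses. A union bound over the side and its set of clauses gives

$$
\rho^{s^2}\le2^{N+1}(1-\gamma_0/2)^{ks}\le e^{2N}e^{-3N}=e^{-N}.
$$

Therefore $\rho\le e^{-N/s^2}\le\delta$. ∎

### A.2 Missing Proofs

**Proof of Lemma 2.2.** The matrix $B$ vanishes on $L$, because $L$ has no diagonal positions. For $v=(x,y)\in\mathbb R^m\times\mathbb R^m$,

$$
v^\top(B-I)v=\tau^2\|(I-\Pi)x\|^2+\|\tau\Pi x+\tau^2y\|^2.\tag{8}
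$$

Hence $B\succeq I$, and $B$ fixes every vector $(\tau u,-u)$ with $\Pi u=u$.

(a) Let $H$ witness completeness, and put

$$
P=\frac1{1+\tau^2}\begin{bmatrix}\tau^2H&-\tau H\\-\tau H&H\end{bmatrix}.
$$

This is a rank-$d$ projector with $BP=P$. So $M=B-P$ is PSD and has rank at most $n-d$. Also $\|P_L\|_F^2\ge(1-2/\tau^2)\|H_L\|_F^2\ge(1-2\delta)d$. Therefore

$$
f(M)=(d-\|P_L\|_F^2)+\|P_L\|_F^2/\kappa\le2\delta d+d/\kappa.
$$

(b) Let $P$ project onto a $d$-dimensional subspace of $\ker M$, and let $P_{11}$ be its upper-left block. Define $\zeta\ge0$ by $\operatorname{tr}((I-\Pi)P_{11})=\zeta d$. By (8),

$$
\langle B-M,P\rangle=\langle B,P\rangle\ge d(1+\tau^2\zeta).
$$

The matrix $H=\Pi P_{11}\Pi$ satisfies $0\preceq H\preceq\Pi$ and $\operatorname{tr}H\le d$. Since $P_{11}^2\preceq P_{11}$,

$$
\|P_{11}-H\|_F^2\le2\|(I-\Pi)P_{11}\|_F^2\le2\zeta d.
$$

Soundness now gives $\|P_L\|_F^2\le2\delta d+4\zeta d$. By the weighted Cauchy–Schwarz inequality,

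$$
d^2(1+\tau^2\zeta)^2\le f(M)\big(\|P_\Omega\|_F^2+\kappa\|P_L\|_F^2\big)\le f(M)\,d\,(1+2\kappa\delta)(1+4\kappa\zeta).
$$

Finally, $(1+\tau^2\zeta)^2\ge1+4\kappa\zeta$, because $\tau^2\ge2\kappa$. ∎

**Proof of Lemma 3.2.** (a) Let $\chi$ be the assignment. Suppose $Q=(i_1,\dots,i_4)$ and $e^Q$ has variables $v_1,v_2,v_3$. Let $z^Q\in\{\pm1\}^A$ take the values

$$
1,\qquad\chi(v_1),\qquad\chi(v_1)\chi(v_2),\qquad\chi(v_1)\chi(v_2)\chi(v_3)
$$

at $i_1,\dots,i_4$, and the value $1$ elsewhere. Let $z^C$ be the entrywise product of all the $z^Q$.

In all but an $|\mathcal Q|\gamma\le A^4\gamma$ fraction of tables, $\chi$ satisfies every $e^Q$. For such a table, the left side of (5) is a product of one factor for each $Q$. This factor is $\chi(v_k)$ if $\{i,j\}$ is the $k$-th side with $k\le3$. It is $1$ if $\{i,j\}$ is the fourth side. Otherwise it is determined by $Q$, $e^Q$, $i$ and $j$. In each case it can be read from the name, and the product of these factors defines $g$.

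(b) Let $\Lambda(u_1,u_2,u_3)$ be the average of $b\,u_1(v_1)u_2(v_2)u_3(v_3)$ over $\mathcal E$. This trilinear form is symmetric, since all orderings are listed. The function $\Lambda(u,u,u)$ is odd, is affine in each coordinate of $u$, and is at most $2\gamma$ on sign vectors. So $|\Lambda(u,u,u)|\le2\gamma$ whenever $\|u\|_\infty\le1$.

For independent uniform signs $\sigma_k$ and $u=\sum_k\sigma_ku_k$, we have $\mathbb E[\sigma_1\sigma_2\sigma_3\Lambda(u,u,u)]=6\Lambda(u_1,u_2,u_3)$. Hence $|\Lambda(u_1,u_2,u_3)|\le27\cdot2\gamma/6=9\gamma$ whenever all $\|u_k\|_\infty\le1$.

Now fix $e^{Q'}$ for all $Q'\ne Q$. For $k\le3$, the $k$-th factor of the product in (b) depends only on the $k$-th variable of $e^Q$. The fourth factor is the right-hand side of $e^Q$ times a constant in $[-1,1]$. The conditional expectation is thus at most $9\gamma$ in absolute value. ∎

**Proof of Lemma 3.3.** *Construction.* On the cells of each name, place a graph satisfying (7), and orient its edges arbitrarily. A name includes the pair $(i,j)$, so each edge joins cells of different blocks.

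Put $h=4\Delta A^2$. For every edge from $p=(x,y)$ to $p'=(x',y')$, list the four vectors

$$
w_pe_x\pm w_{p'}e_{x'},\qquad e_y\pm e_{y'}.
$$

The sum of the outer products of all listed vectors is a diagonal integer matrix. Each point is the first point of at most $A$ cells and the second point of at most $A$ cells. So the diagonal entries are at most $2A\Delta(A^2+1)\le h^2/2$. Append copies of each $e_x$ until the sum equals $h^2I$. This takes at least $h^2/2$ copies of each.

The rows $u_i$ of $U_0$ are the listed vectors divided by $h$. Then $U_0^\top U_0=I$ and $\|u_i\|^2\le2A^2/h^2\le1/2$.

A pair $(i,j)$ is *excluded* if it or its reverse is of one of the following three disjoint types:

1. No block meets both the support of $u_i$ and the support of $u_j$.
2. $hu_i=w_pe_x+w_{p'}e_{x'}$ and $hu_j=e_y-e_{y'}$ were listed for the same edge.
3. $i=j$ is the first appended copy of some $e_x$.

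Let $L_0$ be the set of pairs that are not excluded.

Call two blocks *neighbors* if they are equal or an edge joins their cells. Call two points *adjacent* if their blocks have a common neighbor. We may take $D_0=A(1+A^2\Delta)^2$, and clearly $\mathcal K\subseteq\mathcal N$.

(a) We have $\mathcal T(F)=\sum_{(i,j)\in L_0}\langle u_iu_j^\top,F\rangle\,u_iu_j^\top$, so $\mathcal T\succeq0$. Since pairs of type 1 are excluded, every $u_iu_j^\top$ in this sum lies in $\mathcal N$. Hence $\mathcal T=\mathcal P_{\mathcal N}\mathcal T\mathcal P_{\mathcal N}$. Moreover,

$$
\langle F,\mathcal T(F)\rangle=\|F\|_F^2-\operatorname{loss}(F),\qquad\operatorname{loss}(F):=\sum_{(i,j)\notin L_0}(u_i^\top Fu_j)^2.
$$

It therefore suffices to prove $h^4\operatorname{loss}(F)\ge\|F-\mathcal P_{\mathcal K}F\|_F^2$.

Let $S_{\rm diag}$ be the sum of squares of the diagonal entries of $F$. Let $S_{\rm off}$ be the sum of squares of the entries between different blocks. Type 3 contributes $S_{\rm diag}$ to $h^4\operatorname{loss}(F)$. The type 1 pairs of appended copies contribute at least $(h^4/4)S_{\rm off}$. For each edge, type 2 contributes at least

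$$
\big(w_pF_p-w_{p'}F_{p'}-w_pF_{xy'}+w_{p'}F_{x'y}\big)^2\ge\tfrac12(w_pF_p-w_{p'}F_{p'})^2-2A^2(F_{xy'}^2+F_{x'y}^2).
$$

The positions $(x,y')$ and $(x',y)$ lie between different blocks, and each such position arises from at most $A\Delta$ edges. Using (7), $|w_p|\ge1$ and $h^4/4-2\Delta A^3\ge1$, we obtain

$$
h^4\operatorname{loss}(F)\ge S_{\rm diag}+S_{\rm off}+\sum_\nu\min_c\sum_{p:\,\nu(p)=\nu}(F_p-c/w_p)^2=\|F-\mathcal P_{\mathcal K}F\|_F^2.
$$

(b) Let $H_0$ be block diagonal, with entries $z_i^Cz_j^C/A_s$ on the block $(C,\pi,s)$. Each block is a rank-one projector, so $H_0$ is a projector of rank $d_0$.

Type 1 contributes nothing to $h^4\operatorname{loss}(H_0)$. Type 3 contributes $\sum_\beta1/A_s\le d_0/q^4$. For type 2, note that $w_p(H_0)_p$ is the left side of (5). So an edge contributes only if it meets a block whose table violates (5). There are at most $A^4\gamma d_0\cdot A^2\Delta$ such edges, and each contributes at most $8$, counting both orders. If $\gamma\le1/(8\Delta A^6q^4)$, then $h^4\operatorname{loss}(H_0)\le2d_0/q^4$. ∎

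**Proof of Lemma 4.1.** After permuting the tensor factors, we may take $k=1$. Put $F=\mathcal P^{(1)}H$. This matrix is symmetric, since $\mathcal K$ and $\mathcal N$ are closed under transposition. Also

$$
\|F\|_F^2=\langle F,H\rangle\le\|H\|_F^2\le d.
$$

*Step 1: the structure of $F$.* Let $\mathcal Y$ be the set of $(l-1)$-tuples of points. Two tuples are adjacent if they are adjacent in every coordinate. Each tuple is adjacent to at most $D=D_0^{l-1}$ tuples, and $d_0|\mathcal Y|\le A^ld$.

View $F$ and $H$ as $N_0\times N_0$ arrays of $\mathcal Y\times\mathcal Y$ matrices. Then $F$ vanishes outside the cells, and $F_p=G_{\nu(p)}/w_p$ for matrices $G_\nu$ supported on adjacent pairs. For adjacent $y,y'$, the formula for orthogonal projection gives

$$
G_\nu(y,y')=\frac{\sum_{p:\,\nu(p)=\nu}w_p^{-2}\cdot w_pH_p(y,y')}{\sum_{p:\,\nu(p)=\nu}w_p^{-2}}.
$$

The entries of $H$ lie in $[-1,1]$, so those of $G_\nu$ lie in $[-A,A]$. Hence $\|G_\nu\|_2\le AD$. Symmetry of $F$ gives $G_{\nu(C,j,i)}=G_{\nu(C,i,j)}^\top$.

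Write $G=G_{\nu(C,i,j)}$ for a uniform table $C$ and a uniform pair $i\ne j$, and put $\mu=\mathbb E\|G\|_F^2$. For fixed $t\ne t'$ and uniform $\pi$, the pair $(\pi(t),\pi(t'))$ is uniform. So at every scale, the matrix $G_{\nu(p)}$ of a uniform cell $p$ has the law of $G$. Therefore

$$
\|F\|_F^2=\frac{d_0}{q^2}\sum_s\Big(1-\frac1{A_s}\Big)\mu,\qquad\text{and so}\qquad d_0\mu\le2d.\tag{9}
$$

*Step 2: splitting the singular values.* At scale $s$, write $\sigma=\psi_s^{\rm lo}(\sigma)+\psi_s^{\rm mid}(\sigma)+\psi_s^{\rm hi}(\sigma)$, where

$$
\psi_s^{\rm lo}(\sigma)=\min\{\sigma,a_s\},\qquad\psi_s^{\rm mid}(\sigma)=(\sigma-a_s)\mathbf 1_{a_s<\sigma\le a_{s+1}},\qquad\psi_s^{\rm hi}(\sigma)=(\sigma-a_s)\mathbf 1_{\sigma>a_{s+1}}.
$$

For a cell $p$ of scale $s$, put $F^{\rm lo}_p=\psi_s^{\rm lo}[G_{\nu(p)}]/w_p$, and define $F^{\rm mid}$ and $F^{\rm hi}$ in the same way. These three matrices are symmetric and block diagonal, and their sum is $F$.

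*Step 3: the high part.* We have $\|\psi_s^{\rm hi}[G]\|_*\le\|G\|_F^2/a_{s+1}$, and a block of scale $s$ has at most $A_s^2$ cells. By $\|H\|_2\le1$, the triangle inequality over cells, (4) and (9),

$$
\langle F^{\rm hi},H\rangle\le\|F^{\rm hi}\|_*\le\frac{d_0}{q^2}\sum_s\frac{A_s\mu}{a_{s+1}}=\frac{d_0\mu}q\le\frac{2d}q.
$$

*Step 4: the middle part.* The intervals $(a_s,a_{s+1}]$ are disjoint, so $\sum_s\|\psi_s^{\rm mid}[G]\|_F^2\le\|G\|_F^2$. Thus $\|F^{\rm mid}\|_F^2\le d_0\mu/q^2\le2d/q^2$, and

$$
\langle F^{\rm mid},H\rangle\le\sqrt2\,d/q.
$$

*Step 5: the low part.* The block $(C,\pi,s)$ contributes to $\operatorname{tr}((F^{\rm lo})^4)$ the amount

$$
A_s^{-4}\sum_{t_1,\dots,t_4}\operatorname{tr}\prod_{k=1}^4b(C,\pi(t_k),\pi(t_{k+1}))\,\psi_s^{\rm lo}\big[G_{\nu(C,\pi(t_k),\pi(t_{k+1}))}\big].
$$

The sum is over $t_1,\dots,t_4\in[A_s]$ with $t_k\ne t_{k+1}$, where $t_5=t_1$.

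At most $2A_s^3$ terms have $t_1=t_3$ or $t_2=t_4$. For these we use

$$
|\operatorname{tr}(X_1X_2X_3X_4)|\le\|X_1\|_F\|X_2\|_F\|X_3\|_2\|X_4\|_2.
$$

By Cauchy–Schwarz, each such trace has average at most $a_s^2\mu$ over $(C,\pi)$. Over all blocks, these terms contribute at most

$$
\frac{d_0}{q^2}\sum_s\frac{2a_s^2\mu}{A_s}=\frac{2d_0\mu}{q^4}\le\frac{4d}{q^4}.
$$

In every remaining term, $(\pi(t_1),\dots,\pi(t_4))\in\mathcal Q$. Choose $\gamma$ so that Lemma A.1 holds with this $D$, with $R=AD$ and $\zeta=q^{-4}A^{-l}$, and with each $a\in\{a_1,\dots,a_{q^2}\}$. All these parameters depend only on $q$. Averaging over $C$ shows that the remaining terms contribute at most $d_0\zeta|\mathcal Y|\le d/q^4$.

Hence $\operatorname{tr}((F^{\rm lo})^4)\le5d/q^4$. Since $\operatorname{tr}(H^{4/3})\le d$, Hölder's inequality for Schatten norms gives

$$
\langle F^{\rm lo},H\rangle\le(5d/q^4)^{1/4}d^{3/4}=5^{1/4}d/q.
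$$

Adding the three parts yields $\|F\|_F^2\le(2+\sqrt2+5^{1/4})d/q\le5d/q$. ∎

**Proof of Theorem 4.2.** Take $\gamma$ small enough for Lemmas 3.3(b) and 4.1. The matrices between $0$ and $\Pi$ are exactly the matrices $UHU^\top$ with $0\preceq H\preceq I$, and this correspondence preserves traces. Let $L^+\supseteq L$ be defined as in (6), but without the condition $\mathbf i\ne\mathbf j$. Then

$$
\|(UHU^\top)_{L^+}\|_F^2=\langle H,\mathcal T^{\otimes l}(H)\rangle.
$$

In the YES case, take the rank-$d$ projector $H=H_0^{\otimes l}$. By Lemma 3.3(b) and $l=qh^4$, the displayed quantity is at least $(1-2q^{-3})d$. The diagonal entries of $UHU^\top$ lie in $[0,2^{-l}]$ and sum to $d$. So passing from $L^+$ to $L$ loses at most $2^{-l}d$. Completeness follows, since $2q^{-3}+2^{-l}\le6/q$.

In the NO case, let $\mathcal T'$ be the upper bound in Lemma 3.3(a). From $0\preceq\mathcal T\preceq\mathcal T'$ we get $\mathcal T^{\otimes l}\preceq\mathcal T'^{\otimes l}$. The latter operator vanishes on the orthogonal complement of $\mathcal N^{\otimes l}$.

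Decompose $\mathcal N^{\otimes l}$ into tensor products of $\mathcal K$ and $\mathcal N\cap\mathcal K^\perp$. On a product with exactly $j$ factors $\mathcal K$, the operator $\sum_k\mathcal P^{(k)}$ acts as $j$, and $\mathcal T'^{\otimes l}$ acts as $(1-h^{-4})^{l-j}$. By convexity in $j$, this last number is at most $(1-h^{-4})^l+j/l\le e^{-q}+j/l$. Therefore

$$
\mathcal T^{\otimes l}\preceq e^{-q}\,\mathrm{Id}+\frac1l\sum_{k=1}^l\mathcal P^{(k)}.
$$

If $0\preceq H\preceq I$ and $\operatorname{tr}H\le d$, Lemma 4.1 gives $\|(UHU^\top)_L\|_F^2\le(e^{-q}+5/q)d\le6d/q$. ∎

**Proof of Theorem 4.3.** Choose $q$ so that $\delta=6/q$ satisfies $(1-\eta)(1+2\kappa\delta)^2<1$, and take $\gamma$ from Theorem 4.2. Given an instance of Theorem 3.1, build the test (6) and apply Lemma 2.2 with a constant $\tau$. This takes polynomial time, because $A$, $h$ and $l$ are constants and the entries of $\Pi$ lie in $h^{-2l}\mathbb Z\cap[-1,1]$.

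In the YES case, a $(1-\eta)\kappa$-approximation has value at most

$$
(1-\eta)(1+2\kappa\delta)d<d/(1+2\kappa\delta).
$$

In the NO case, every feasible matrix has value at least $d/(1+2\kappa\delta)$. So the approximation distinguishes the two cases. The matrix in Lemma 2.2(a) is PSD, so the same argument applies under the PSD constraint.

Each row of $U_0$ has at most two nonzero entries, and each column has at most $h^2$. Hence each row of $\Pi$ has at most $(2h^2)^l$ nonzero entries, and each row of $L$ has at most $(2Ah^2)^l$ positions.

Finally, appending observed zero rows and columns leaves the optimum unchanged, since restricting $M$ to the original positions increases neither its rank nor its cost. Polynomial padding ensures $r\le n^\theta$. ∎

**Proof of Proposition 5.1.** Let $E$ be the adjacency matrix, so that $W=\mathbf 1\mathbf 1^\top-(1-1/\kappa)E$. For $M=uv^\top$, put $z_i=|u_iv_i|$. Since $W$ is symmetric and $u_i^2v_j^2+u_j^2v_i^2\ge2z_iz_j$,

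$$
f(uv^\top)=n-2u^\top v+\sum_{i,j}W_{ij}u_i^2v_j^2\ge n-2\cdot\mathbf 1^\top z+z^\top Wz.
$$

Equality holds when $u_i=v_i=\sqrt{z_i}$. Write $z=tp$, with $t\ge0$ and $p$ a probability vector. The minimum over $t$ is $n-1/(p^\top Wp)$. By Motzkin–Straus,

$$
\min_pp^\top Wp=1-\Big(1-\frac1\kappa\Big)\Big(1-\frac1\omega\Big)=\frac{\kappa+\omega-1}{\kappa\omega},
$$

which proves the formula. Its values at $\omega$ and $\omega+1$ differ by

$$
\frac{\kappa(\kappa-1)}{(\kappa+\omega)(\kappa+\omega-1)}\ge\frac{\kappa(\kappa-1)}{(\kappa+n)^2}.
$$

So the stated accuracy determines the clique number. ∎

**Proof of Theorem 5.2.** Apply the short PCP to a formula with $v$ clauses. By repeating the whole clause list, we may assume $v\le N=O(v\log^cv)$. Then apply Lemma A.2, followed by Lemma 2.2 with $\tau=2^k\lceil\kappa\rceil$.

This takes time $\operatorname{poly}(n)$ and yields an instance with $n=2(3N)^{6k}$ and $r=n-1$. Note that $n$ does not depend on $\kappa$. As in the proof of Theorem 4.3, a $(1-\eta)\kappa$-approximation decides satisfiability once $(1-\eta)(1+2\kappa\delta)^2<1$. Put $c_0=c+4$.

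(a) Take $k=\lceil c'\sqrt N\rceil$, with $c'$ large enough in terms of $\kappa$ and $\eta$ for this inequality to hold. Then $\log n=\Theta(\sqrt N\log N)$. The total running time would be $\exp(O(N(\log N)^{2-c_0}))=2^{o(v)}$, contradicting ETH.

(b) Take $k=\lceil N/(\log N)^{c+2}\rceil$. Then

$$
\log n=\Theta\big(N/(\log N)^{c+1}\big)=o(v),\qquad\log(1/\delta)=\Omega\big(\log n/(\log\log n)^{c+3}\big).
$$

Thus $\kappa(n)\delta\to0$, and the inequality holds for large $v$. A polynomial-time algorithm would decide satisfiability in time $2^{o(v)}$, again contradicting ETH. ∎
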